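# A Nearly Optimal Method for Stochastic Composite Optimization with Known Scenarios and Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Lan's accelerated stochastic approximation (AC-SA) method minimizes the sum of a smooth and a non-smooth convex function, given only noisy subgradients of the sum, at the rate $L/N^2+(M+\sigma)/\sqrt N$. The faster methods for structured problems need access to the components. We ask whether structure can be exploited through the oracle of the sum alone. Suppose that the objective is an unknown mixture of $K$ known composite functions, where $K$ may be far larger than $N$. We show that the optimal dimension-free rate is then $L\ln K/N^3+M\sqrt{\ln K}/N+\sigma/\sqrt N$, up to powers of $\ln N$ in the first two terms. The method extends to general norms and to objectives with an unmodelled remainder, and the lower bound holds for all randomized algorithms. As an application, averages of losses of sparse linear forms can be minimized without any knowledge of the data at the rate $\tilde{\mathcal O}(1/N)$ for Lipschitz losses and $\tilde{\mathcal O}(1/N^3)$ for a known smooth loss, plus the unavoidable noise term.

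**Keywords:** stochastic approximation, composite optimization, oracle complexity, multiplicative weights, lower bounds

**AMS subject classification:** 62L20, 90C25, 90C15, 68Q25

## 1 Introduction

We study the convex program

$$\Psi^*:=\min_{x\in X}\Big\{\Psi(x):=F_0(x)+\sum_{k=1}^Kp_kF_k(x)\Big\},\qquad F_k=f_k+h_k,\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\mathbb R^n$ carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The *scenarios* $F_1,\dots,F_K$ are known. The probability vector $p$ and the *remainder* $F_0$ are unknown. All constants in the following assumptions are given to the algorithm.

**A1:** For $k\ge1$, the functions $f_k$ and $h_k$ are convex on $X$, $\nabla f_k$ is $L$-Lipschitz, and $h_k$ is $M$-Lipschitz. Moreover, $\nabla f_0$ is $L_0$-Lipschitz, $h_0$ is $M_0$-Lipschitz, and $\Psi$ is convex. The remainder itself need not be convex.

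**A2:** A call to the stochastic oracle ($\mathcal{SO}$) at $x\in X$ returns $G(x,\xi)$, with a fresh independent $\xi$, where

$$\mathbb E\,G(x,\xi)\in\partial\Psi(x),\qquad\mathbb E\|G(x,\xi)-\mathbb E\,G(x,\xi)\|_*^2\le\sigma^2.\tag{2}$$

**A3:** We have a positive probability vector $\pi$ and a number $H\ge1$ with $\mathrm{KL}(p\|\pi)\le H$.

Assumption A3 always holds with uniform $\pi$ and $H=\max\{1,\ln K\}$.

Problem (1) covers stochastic programs whose integrand is known and whose distribution is seen only through aggregated gradients. It also covers every average of functions that can each be written with $b$ bits: take all $2^b$ possible summands as scenarios. Three settings related to (1) have been studied.

*Case I: no structure is used.* Let $X$ be the Euclidean unit ball and $F_0=0$. If the scenarios are ignored, (1) is the stochastic composite problem of Lan [8]. After $N$ calls his AC-SA method has expected error

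$$\mathcal O(1)\Big[\frac L{N^2}+\frac{M+\sigma}{\sqrt N}\Big],\tag{3}$$

which matches the lower bounds of Nemirovski and Yudin [13] for unstructured objectives.

*Case II: the components are accessible.* If the non-smooth part is explicitly known, Nesterov's smoothing technique [14] replaces $1/\sqrt N$ by $1/N$ for suitable max-type functions. If that part can be kept in the prox-step, its term disappears [15]. As Lan observes [8, Section 1], these methods need separate access to the components, while AC-SA needs only the oracle of the sum.

*Case III: a model of the curvature is supplied or learned.* A fixed proxy whose Hessian is uniformly close to that of the objective reduces the number of oracle calls [17]. Jiang and Mokhtari [4] learn a Hessian approximation online. With exact gradients and a Lipschitz Hessian they obtain the dimension-dependent rate $\sqrt{n\ln N}/N^{5/2}$. Learning a low-rank part of a matrix gives cube-root complexities for quadratics of bounded trace [9] and faster algorithms for matrix games [5].

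The contrast between the first two cases suggests a question that we have not found in the literature. *If we know what the objective is made of, but observe only the oracle of the sum, is (3) still optimal?* One cannot in general identify $p$ first, since $K$ may exceed by far the number of observed coordinates.

Our contribution has three parts. Firstly, we give a method whose error in the setting of Case I, with at most $N$ calls in expectation, is

$$\tilde{\mathcal O}\Big(\frac{L\ln K}{N^3}+\frac{M\sqrt{\ln K}}N\Big)+\mathcal O\Big(\frac\sigma{\sqrt N}\Big).\tag{4}$$

Both deterministic exponents in (3) improve, for every family of scenarios and in every dimension. Secondly, we prove that each term of (4), including its dependence on $K$, is optimal up to powers of $\ln N$. Thirdly, we derive the same exponents for sums of losses with unknown sparse data, where no list of scenarios has to be supplied.

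Several ingredients are borrowed. The outer loop combines the averaging of AC-SA with an extragradient step, as in [6,11,12]. The alternation between steps that make progress and steps that repair a model is used in [4,5], the works closest to ours in design. Ullman [16], extending Hardt and Rothblum [3], applies multiplicative updates to a distribution over known convex losses, with gradients as certificates of error. His purpose is privacy, and he uses on the order of $\ln K/\epsilon^2$ updates for accuracy $\epsilon$. Our gradient estimator combines randomized smoothing [2] with exponentiated-gradient regression [7]. The main new step is Lemma 2, in which an implicit step with the current mixture controls the variance of the next multiplicative update. The recent speed-ups in [1,10] have a different source, a mismatch between the feasible set and the norm.

Section 2 presents the gradient estimator. Section 3 states the algorithm, the two complexity bounds and the application. All main proofs are in Section 4, and Section 5 discusses limitations.

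### 1.1 Notation and terminology

- $\mathcal O(1)$ is an absolute constant, and $\tilde{\mathcal O}$ hides powers of $\ln N$. We fix a minimizer $x^*$ of (1).
- For a probability vector $w$ on $\{1,\dots,K\}$ we write $F_w=\sum_{k\ge1}w_kF_k$, and similarly for other quantities indexed by $k$.
- $v(g)$ is a measurably chosen vector with $\|v(g)\|\le1$ and $\langle g,v(g)\rangle=\|g\|_*$.
- For $z\in\mathbb R^K$, $\mathcal U(w,z)$ is the probability vector proportional to $(w_ke^{z_k})_k$. With $\mathrm{KL}(p\|w)=\sum_kp_k\ln(p_k/w_k)$, we have

$$\mathrm{KL}(p\|\mathcal U(w,z))-\mathrm{KL}(p\|w)=\ln\sum_kw_ke^{z_k}-\sum_kp_kz_k.\tag{5}$$

## 2 Gradient estimation with a learned control variate

Our method needs continuous gradients, which we obtain by slightly perturbing each query point. The perturbation can add a variance of order $M^2$ to every call. In this section we reduce that contribution to order $M^2H$ over the whole run.

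### 2.1 Preliminaries: prox-mapping, smoothing and parameters

Let $\omega$ be a distance generating function on $X$ with modulus $1$, in the sense of [8, Section 2.1]. Let $V$ be its Bregman distance and $P_x(c)=\arg\min_{u\in X}\{\langle c,u\rangle+V(x,u)\}$. Put $x_1=\arg\min_X\omega$ and $\Omega^2=2(\max_X\omega-\min_X\omega)$. For $z\in X$ we have $V(x,z)\ge\|x-z\|^2/2$ and $V(x_1,z)\le\Omega^2/2$, so that $\|z-x_1\|\le\Omega$. By [8, Lemma 1], the point $u=P_x(c)$ satisfies

$$\langle c,u-z\rangle\le V(x,z)-V(x,u)-V(u,z),\qquad z\in X.\tag{6}$$

Fix an integer $T\ge\max\{2,H\}$ and set

$$\tau=\frac HT,\qquad\bar L=L_0+\tau L,\qquad\bar M=M_0+\sqrt\tau M,\qquad\eta=\frac\tau{T^2}.\tag{7}$$

Let $U$ be uniform on $X$ and $Y_x=(1-\eta)x+\eta U$. For a Lipschitz function $F$ on $X$, define

$$F^\eta(x):=\frac{\mathbb EF(Y_x)}{1-\eta},\qquad\text{so that}\qquad\nabla F^\eta(x)=\mathbb E\nabla F(Y_x).\tag{8}$$

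The gradient on the right exists almost surely by Rademacher's theorem. The field $\nabla F^\eta$ is continuous on $X$, because the density of $Y_x$ varies continuously in $L^1$. The operation (8) preserves convexity and the Lipschitz constants in A1.

Of the assumption on $h_0$ we use only two consequences:

$$h_0+h_p\text{ is }(M+M_0)\text{-Lipschitz},\qquad\mathbb E\|\nabla h_0(Y_x)\|_*^2\le M_0^2\quad\text{for all }x\in X.\tag{9}$$

Our upper bounds therefore hold under (9) as well.

Let $J\ge0$ be the smallest integer with $4^J\ge\ln T$, so that $4^J\le4\ln T$. For $0\le j\le J$, put $\sigma_j=2^{-j}\sigma$ if the norm is Euclidean, and $\sigma_j=2^{J-j}\sigma$ otherwise. In both cases the average of $4^j$ oracle answers at one point has mean squared error at most $\sigma_j^2$. Define the tolerances

$$\varepsilon_j:=64\big(\sigma_j+\bar M+\bar L\Omega T^{-3/2}\big).\tag{10}$$

We assume $\varepsilon_J>0$, since otherwise $\Psi$ is affine and the oracle is exact.

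### 2.2 The estimator and its properties

An estimator keeps a probability vector $q$, initially $\pi$, from one call to the next.

**The estimator of level $j$, with input $x$:**

1) Draw $Y$ distributed as $Y_x$, average $4^j$ answers of the $\mathcal{SO}$ at $Y$ to obtain $\bar G$, and set
$$Z=\bar G-\nabla h_q(Y)+\nabla h_q^\eta(x).$$
Repeat this independently to obtain $Y'$ and $Z'$.

2) If $M>0$, replace $q$ by $\mathcal U(q,z)$, where
$$z_k=\frac{\|Z-Z'\|_*}{4M^2}\big\langle\nabla h_k(Y)-\nabla h_k(Y'),\,v(Z-Z')\big\rangle.$$

3) Return $Z$.

**end**

**Proposition 1** *Suppose that an estimator of level $j$ is called a bounded random number $R$ of times, and that the decision to make each call, as well as its input, depends only on the past. Then the errors $\delta=Z-\nabla\Psi^\eta(x)$ have conditional mean zero, and*

$$\mathbb E\sum_{i=1}^R\|\delta_i\|_*^2\le\frac{\varepsilon_j^2}{256}\,(T+\mathbb ER).\tag{11}$$

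## 3 Reweighted accelerated stochastic approximation

### 3.1 The algorithm and its rate of convergence

As in AC-SA, we maintain prox-centers $x_t$ and aggregated points $x_t^{ag}$. The stepsizes are

$$\beta_t=\frac{t+1}2,\qquad\gamma_t=\gamma t,\qquad\gamma=\frac\Omega{\varepsilon_JT^{3/2}}.$$

At iteration $t$, a *guess* $c\in\mathbb R^n$ of the next gradient determines a point and a residual:

$$y_t(c):=\beta_t^{-1}P_{x_t}(\gamma_tc)+(1-\beta_t^{-1})x_t^{ag},\qquad\rho_t(c):=\|\nabla\Psi^\eta(y_t(c))-c\|_*.\tag{12}$$

The residual is reduced by $J+1$ correctors. The corrector of level $j$ owns an estimator of level $j$ and a further probability vector $w$, initially $\pi$. Both persist through all $T$ iterations.

**The corrector of level $j$, with input $c$:**

1) Set $y=y_t(c)$, obtain an estimate $g$ at $y$, and set $r=\|g-c\|_*$. If $r\le\varepsilon_j$, return $c$.

2) Find $c'$ such that, with $y'=y_t(c')$,
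$$c'=g+\nabla F_w^\eta(y')-\nabla F_w^\eta(y).\tag{13}$$
Obtain an estimate $g'$ at $y'$, and set $r'=\|g'-c'\|_*$.

3) If $r'\le r/2$, replace $c$ by $c'$. Otherwise keep $c$ and replace $w$ by $\mathcal U(w,z)$, where
$$z_k=\frac\tau r\big\langle\nabla F_k^\eta(y')-\nabla F_k^\eta(y),\,v(g'-c')\big\rangle.$$
Go to Step 1.

**end**

Equation (13) can be solved without calling the oracle. Let $u'$ minimize over $X$ the convex function

$$\gamma_t\Big[\langle g-\nabla F_w^\eta(y),u\rangle+\beta_tF_w^\eta\big(\beta_t^{-1}u+(1-\beta_t^{-1})x_t^{ag}\big)\Big]+V(x_t,u),$$

and let $c'$ be the gradient of the bracket at $u'$. The point $u'$ remains a minimizer when the bracket is linearized at $u'$. Hence $u'=P_{x_t}(\gamma_tc')$, and (13) holds.

**The reweighted AC-SA algorithm:**

0) Set $x_1^{ag}=x_1$ and $t=1$. Create the correctors and one additional estimator of level $J$.

1) Call the $\mathcal{SO}$ at a uniform random point of $X$. Pass the answer through the correctors of levels $0,1,\dots,J$ in turn, and let $c_t$ be the result.

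2) Set $x_{t+1}^{ag}=y_t(c_t)$. Obtain $g_t$ from the additional estimator at $x_{t+1}^{ag}$, and set $x_{t+1}=P_{x_t}(\gamma_tg_t)$.

3) If $t=T$, return $x_{T+1}^{ag}$. Otherwise increase $t$ by one and go to Step 1.

**end**

**Theorem 1** *Under A1–A3, the reweighted AC-SA algorithm makes at most $10^3\,T\ln T$ calls to the $\mathcal{SO}$ in expectation, and*

$$\mathbb E[\Psi(x_{T+1}^{ag})-\Psi^*]\le520\left[\frac{LH\Omega^2}{T^3}+\frac{M\sqrt H\,\Omega}T+\frac{L_0\Omega^2}{T^2}+\frac{(M_0+\sigma_J)\Omega}{\sqrt T}\right].\tag{14}$$

*Here $\sigma_J\le\sigma$ for every norm, and $\sigma_J\le\sigma/\sqrt{\ln T}$ for the Euclidean norm.*

Thus we obtain the AC-SA bound with the reduced constants $\bar L$ and $\bar M$ of (7).

**Corollary 1** *Let the norm be Euclidean, and let $N\ge2$ satisfy $N\ge3000H\ln N$. With $T=\lfloor N/(10^3\ln N)\rfloor$, the algorithm makes at most $N$ calls in expectation, and its expected error is at most*

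$$\mathcal O(1)\left[\frac{LH\Omega^2\ln^3N}{N^3}+\frac{M\sqrt H\,\Omega\ln N}N+\frac{L_0\Omega^2\ln^2N}{N^2}+\frac{(M_0\sqrt{\ln N}+\sigma)\Omega}{\sqrt N}\right].\tag{15}$$

*Proof.* We have $T\ge2H$ and $T\ge N/(1500\ln N)$. Hence $\ln N\le\mathcal O(1)\ln T$ and $N\le\mathcal O(1)T\ln T$. Substitute these bounds into (14). ∎

*Remark 1* One measure of a method, emphasized in [8], is how large the constants can be before they affect the noise term. For AC-SA the ranges are $L\lesssim\sigma N^{3/2}/\Omega$ and $M\lesssim\sigma$. Up to logarithms, (15) extends them to $L\lesssim\sigma N^{5/2}/(H\Omega)$ and $M\lesssim\sigma\sqrt{N/H}$. Note that our $L$ and $M$ bound the individual scenarios. If the mixture is known to have much smaller constants, AC-SA with those constants may be preferable.

### 3.2 Optimality of the rate

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $1\le s\le N$ be integers and $L,M,\sigma\ge0$. There exist a dimension $n$ and scenarios on the Euclidean unit ball, satisfying A1 with $F_0=0$ and $\ln K\le Cs\ln(2N)$, such that any randomized algorithm making at most $N$ calls in expectation on every instance has expected error at least*

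$$\frac1C\left[\frac{Ls}{N^3}+\frac{M\sqrt s}N+\frac\sigma{\sqrt N}\right]\tag{16}$$

*for some $p$ and some oracle satisfying A2.*

For $C\ln(2N)\le\ln K\le N$, take $s$ of order $\ln K/\ln(2N)$. Then (16) matches (4) up to powers of $\ln N$. With $s=N$, the hard functions can be regarded as remainders, so the $L_0$ and $M_0$ terms of (15) are also optimal up to logarithms.

### 3.3 Application to sums with unknown sparse data

On the Euclidean unit ball, consider

$$\Psi(x)=f_0(x)+\frac1m\sum_{i=1}^m\varphi_i(\langle a_i,x\rangle),\tag{17}$$

where $f_0$ is convex with $L_0$-Lipschitz gradient and the $a_i$ are unit vectors with at most $d$ nonzero entries. The algorithm has the oracle of A2. It does not know $f_0$, $m$, the vectors $a_i$ or their supports.

**Theorem 3** *Let $N\ge2$ and $H=d\ln n+(d+1)\ln(27nN^4)$, and suppose that $N\ge3000H\ln N$. With at most $N$ calls in expectation, (17) can be minimized with expected error*

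$$\mathcal O(1)\Big[E_N+\frac{L_0\ln^2N}{N^2}+\frac\sigma{\sqrt N}\Big],$$

*where*

*a) $E_N=M\sqrt H\ln N/N$, if the $\varphi_i$ are arbitrary unknown convex $M$-Lipschitz functions;*

*b) $E_N=LH\ln^3N/N^3$, if $\varphi_i(u)=\varphi(u-b_i)$ with unknown $|b_i|\le1$ and a known convex $\varphi$ whose derivative is $L$-Lipschitz and bounded by $L$ on $[-2,2]$.*

Part a) covers hinge and quantile losses. With $d=2$ it covers a smooth function plus the total variation on an unknown graph. For such problems the $1/N$ rate of the smoothing technique is therefore available, up to logarithms, from subgradients of the sum alone. Part b) covers logistic and Huber regression with sparse features.

## 4 Convergence analysis

### 4.1 Analysis of the estimator

**Proof of Proposition 1:** Condition on the past of one call. Almost surely $Y$ is an interior point at which all $h_k$ are differentiable, so the oracle has mean $\nabla\Psi(Y)$ there. By (8), $\mathbb EZ=\nabla\Psi^\eta(x)$. Since $Z'$ is an independent copy of $Z$, Jensen's inequality gives $\mathbb E\|\delta\|_*^2\le\mathbb ED^2$, where $D:=\|Z-Z'\|_*$.

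Put $a_k=\nabla h_k(Y)-\nabla h_k(Y')$ and write $Z-Z'=a_p-a_q+\nu$. The vector $\nu$ consists of the two averaged oracle errors and the difference of the gradients of $f_0+f_p+h_0$ at $Y$ and $Y'$. Since $\|Y-Y'\|\le2\eta\Omega$, relations (7), (9) and (10) give

$$(\mathbb E\|\nu\|_*^2)^{1/2}\le2\sigma_j+2M_0+2\eta(L+L_0)\Omega\le\varepsilon_j/32.$$

Suppose $M>0$, and let $\mu=D/(4M^2)$. The numbers $z_k$ lie in $[-2\mu M,2\mu M]$. By (5) and Hoeffding's lemma, the change in $\mathrm{KL}(p\|q)$ is at most

$$-\mu\langle a_p-a_q,v(Z-Z')\rangle+2\mu^2M^2\le\frac{-D^2/2+D\|\nu\|_*}{4M^2}\le\frac{-D^2/4+\|\nu\|_*^2}{4M^2}.$$

The divergence starts at no more than $H$ and stays nonnegative. Summing over the calls, we obtain

$$\sum_iD_i^2\le16M^2H+4\sum_i\|\nu_i\|_*^2.$$

This also holds if $M=0$, since then $Z-Z'=\nu$. Take expectations and use $M^2H=\tau M^2T\le(\varepsilon_j/64)^2T$ to get (11). ∎

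### 4.2 Analysis of the reweighted AC-SA algorithm

Put $\Gamma=(L+L_0)\Omega+M+M_0$. Every gradient of $\Psi$, and hence of $\Psi^\eta$, lies within $\Gamma$ of $\nabla(f_0+f_p)(x_1)$.

**Lemma 1** *a) For $x\in X$,*

$$\Psi(x)-\Psi^*\le\Psi^\eta(x)-\Psi^\eta(x^*)+\frac{\Omega\varepsilon_J}{8\sqrt T}.$$

*b) Let $y,y'\in X$, $\Delta=y'-y$ and $\phi_k=\nabla F_k^\eta(y')-\nabla F_k^\eta(y)$. Then $\|\phi_0\|_*\le L_0\|\Delta\|+2M_0$, and for $k\ge1$,*

$$\|\phi_k\|_*\le L\|\Delta\|+2M,\qquad\|\phi_k\|_*^2\le2L\langle\phi_k,\Delta\rangle+8M^2.\tag{18}$$

*Proof.* a) Subtract from $\Psi$ the affine function with value $\Psi(x_1)$ and gradient $\nabla(f_0+f_p)(x_1)$ at $x_1$. The difference $F$ is $\Gamma$-Lipschitz and satisfies $|F|\le\Gamma\Omega$. As $\eta\le1/4$,

$$|F^\eta-F|\le\frac{2\eta\Gamma\Omega+\eta\Gamma\Omega}{1-\eta}\le4\eta\Gamma\Omega.$$

Smoothing changes an affine function only by a constant. The claim follows from $8\eta\Gamma\le8(\bar L\Omega+\bar M)/T^2\le\varepsilon_J/(8\sqrt T)$.

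b) The two bounds on the norms follow from A1, (8) and (9). For the last inequality, we first show that a convex $f$ with $L$-Lipschitz gradient on $X$ satisfies

$$\|\nabla f(y')-\nabla f(y)\|_*^2\le L\langle\nabla f(y')-\nabla f(y),\Delta\rangle.$$

If $f$ is $C^2$ near the segment $[y,y']$, the gradient difference is $A\Delta$, where $A\succeq0$ is the average Hessian. Then $\langle A\Delta,v\rangle^2\le\langle Av,v\rangle\langle A\Delta,\Delta\rangle\le L\langle A\Delta,\Delta\rangle$ for $\|v\|\le1$. Mollification extends the inequality to general $f$ and interior points, and continuity extends it to the boundary.

Apply this to $f_k^\eta$. The gradient difference of $h_k^\eta$ has norm at most $2M$ and a nonnegative inner product with $\Delta$, so (18) follows. ∎

We call an execution of all three steps of a corrector a *pass*. The next lemma shows that, up to estimation errors, every pass improves either the guess or the weights.

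**Lemma 2** *For the corrector of level $j$ at iteration $t$, define*

$$\Pi:=\frac{\mathrm{KL}(p\|w)}\tau+\ln\Big(1+\frac{\rho_t(c)}{\varepsilon_j}\Big).$$

*A pass changes $\Pi$ by at most $-1/4+\zeta$, where $\zeta=(\|\delta\|_*+\|\delta'\|_*)/\varepsilon_j$ and $\delta,\delta'$ are the errors of $g,g'$.*

*Proof.* In a pass we have $r>\varepsilon_j$.

Suppose first that $r'\le r/2$. We have $|\rho_t(c)-r|\le\|\delta\|_*$ and $|\rho_t(c')-r'|\le\|\delta'\|_*$. Since $\ln(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$, the change in $\Pi$ is at most

$$\ln\frac{\varepsilon_j+r/2}{\varepsilon_j+r}+\zeta\le\ln\frac34+\zeta\le-\frac14+\zeta.$$

Now suppose that $r'>r/2$, and use the notation of Lemma 1b). Let $\lambda=1/(2\gamma)$. By (10),

$$\lambda\ge32\bar L,\qquad r>64\bar M.\tag{19}$$

Write (6) for $u=P_{x_t}(\gamma_tc)$ and for $u'=P_{x_t}(\gamma_tc')$, each with the other point as $z$. Adding gives $\gamma_t\langle c-c',u'-u\rangle\ge\|u'-u\|^2$. Since $u'-u=\beta_t\Delta$ and $\beta_t/\gamma_t\ge\lambda$, equation (13) yields

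$$\lambda\|\Delta\|^2\le\langle c-c',\Delta\rangle\le r\|\Delta\|-\langle\phi_w,\Delta\rangle.$$

Convexity gives $\langle\phi_w,\Delta\rangle\ge0$. Therefore

$$\|\Delta\|\le\frac r\lambda,\qquad\langle\phi_w,\Delta\rangle\le\frac{r^2}{4\lambda}.\tag{20}$$

From (18)–(20) we obtain $|z_k|\le\tau L/\lambda+2\tau M/r\le1$ and

$$\sum_kw_kz_k^2\le\frac{\tau^2}{r^2}\Big(\frac{Lr^2}{2\lambda}+8M^2\Big)\le\tau\Big(\frac1{64}+\frac1{512}\Big).\tag{21}$$

Next, (13) gives $g'-c'=\phi_p-\phi_w+\phi_0+\delta'-\delta$, and $\|\phi_0\|_*\le L_0r/\lambda+2M_0\le r/16$. Pairing with $v(g'-c')$, we find

$$\sum_k(p_k-w_k)z_k\ge\tau\Big(\frac12-\frac1{16}-\zeta\Big).\tag{22}$$

Since $e^z\le1+z+z^2$ for $z\le1$, identity (5) bounds the change in $\mathrm{KL}(p\|w)$ by $\sum_kw_kz_k^2-\sum_k(p_k-w_k)z_k$. By (21) and (22), this is at most $\tau(-1/4+\zeta)$. ∎

The exponent $3$ comes from (21). The variance there is taken under the same weights $w$ that define the implicit step, so it involves $L/\lambda$ and not $(L/\lambda)^2$. This is why $\lambda$ can be as small as a multiple of $\tau L$.

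**Lemma 3** *Let $R_j$ be the total number of estimator calls made by the corrector of level $j$, and $\bar R_j=\mathbb ER_j/T$. Then*

$$\bar R_0\le19+40\ln T,\qquad\bar R_j\le60+8^{-j}\bar R_0,\qquad\mathbb E\sum_{t=1}^T\rho_t(c_t)^2\le3T\varepsilon_J^2.$$

*Proof.* We first stop the whole algorithm after a fixed number of estimator calls, so that Proposition 1 applies. Inputs and outputs that are not reached are assigned residual zero. The bounds below do not depend on the cutoff. Monotone convergence then gives them for the full run, which in particular terminates almost surely.

Let $S_j$ be the sum of $\|\delta\|_*/\varepsilon_j$ over the $R_j$ calls. The inequality $a\le1/32+8a^2$ and (11) imply

$$\mathbb ES_j\le T(1+2\bar R_j)/32.\tag{23}$$

Let $\Lambda_j$ be the sum of $\ln(1+\rho_t(c)/\varepsilon_j)$ over the inputs $c$ of this corrector. Its weights persist between iterations, and initially $\mathrm{KL}(p\|w)/\tau\le T$. By Lemma 2 it makes at most $4(T+\Lambda_j+S_j)$ passes. Each pass uses two calls, and each iteration has at most one other call. Hence $R_j\le9T+8\Lambda_j+8S_j$, and (23) gives

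$$\bar R_j\le19+16\,\mathbb E\Lambda_j/T.\tag{24}$$

An input of level $0$ has expected residual at most $\sigma+2\Gamma\le T^{5/2}\varepsilon_0/32$, where we used $\tau\ge1/T$. By Jensen's inequality,

$$\mathbb E\Lambda_0/T\le\ln(1+T^{5/2}/32)\le\tfrac52\ln T.$$

With (24), this proves the first claim.

An output of level $j$ has residual at most $\varepsilon_j+\|\delta\|_*$, where $\delta$ is the error in its final test. For $j\ge1$, the input residuals of level $j$ therefore sum to at most $\varepsilon_{j-1}(T+S_{j-1})$. Using $\varepsilon_{j-1}\le2\varepsilon_j$, (23), (24) and Jensen's inequality, we get

$$\bar R_j\le19+16\ln\big(4+\bar R_{j-1}/8\big)\le52+\bar R_{j-1}/8.$$

The last step uses $\ln a\le\ln16-1+a/16$. Induction proves the second claim.

Since $4^J\ge\max\{1,\ln T\}$, it follows that $\bar R_J\le119$. The bound on output residuals and (11) now give

$$\mathbb E\sum_t\rho_t(c_t)^2\le2T\varepsilon_J^2\Big(1+\frac{120}{256}\Big)\le3T\varepsilon_J^2.\qquad∎$$

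**Proof of Theorem 1:** An estimator call of level $j$ uses $2\cdot4^j$ oracle calls. By Lemma 3, the expected total is at most

$$T\Big(1+2\cdot4^J+2\sum_{j=0}^J4^j\bar R_j\Big)\le T\big(1+162\cdot4^J+4\bar R_0\big)\le10^3\,T\ln T.$$

Let $u_t=P_{x_t}(\gamma_tc_t)$, $A_t=\gamma t(t+1)/2$ and $\Phi(x)=\Psi^\eta(x)-\Psi^\eta(x^*)$. Then $A_tx_{t+1}^{ag}=A_{t-1}x_t^{ag}+\gamma_tu_t$. Convexity of $\Psi^\eta$ gives

$$A_t\Phi(x_{t+1}^{ag})-A_{t-1}\Phi(x_t^{ag})\le\gamma_t\langle\nabla\Psi^\eta(x_{t+1}^{ag}),u_t-x^*\rangle.\tag{25}$$

Apply (6) to $x_{t+1}$ with $z=x^*$, and to $u_t$ with $z=x_{t+1}$. Adding these inequalities and using $V(u_t,x_{t+1})\ge\|u_t-x_{t+1}\|^2/2$, we obtain

$$\gamma_t\langle g_t,u_t-x^*\rangle\le V(x_t,x^*)-V(x_{t+1},x^*)+\frac{\gamma_t^2}2\|g_t-c_t\|_*^2.\tag{26}$$

The point $u_t$ is fixed before $g_t$ is drawn. Thus the right side of (25) and the left side of (26) have the same expectation. Lemma 3 and Proposition 1 with $R=T$ give

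$$\mathbb E\sum_t\|g_t-c_t\|_*^2\le2\Big(3+\frac1{128}\Big)T\varepsilon_J^2\le7T\varepsilon_J^2.$$

Summing over $t$, we conclude that

$$A_T\,\mathbb E\Phi(x_{T+1}^{ag})\le\frac{\Omega^2}2+\frac72\gamma^2T^3\varepsilon_J^2=4\Omega^2.$$

Hence $\mathbb E\Phi(x_{T+1}^{ag})\le8\Omega\varepsilon_J/\sqrt T$. Lemma 1a), (7) and (10) now yield (14). ∎

### 4.3 Proof of the lower bound

**Proof of Theorem 2:** It suffices to treat the three terms separately and use the construction for the largest one. Let $Q=4N$. By Markov's inequality, stopping an algorithm after $Q$ calls changes its output with probability at most $1/4$. For each term we construct a random instance on which every deterministic algorithm with $Q$ calls has an error of the stated order with probability at least $3/8$. After averaging over its internal randomness, the original algorithm has that error with probability at least $1/8$, which proves the theorem.

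*The smooth term.* We use a chain whose links are flat near zero, a device employed in [18]. Let $D$ be the smallest multiple of $s$ exceeding $Q$, so that $D\le5N$. Put

$$m=128D^4,\qquad a=D^{-1/2},\qquad\theta=\frac a{4D},\qquad\psi(u)=\tfrac12\max\{u-\theta,0\}^2.$$

The coordinates are $x_{j,i}$ with $j\le D$ and $i\le m$. Draw $I_1,\dots,I_D$ independently and uniformly from $\{1,\dots,m\}$. Write $y_0=a$ and $y_j=x_{j,I_j}$, and let

$$\Psi(x)=\frac{Ls}{4D}\sum_{j=1}^D\psi(y_{j-1}-y_j).$$

Divide the links into consecutive groups of $s$. Then $\Psi$ is the average of $D/s$ functions of the form $\frac L4\sum_{j\in\text{group}}\psi(y_{j-1}-y_j)$, each convex with $L$-Lipschitz gradient. Such a function is determined by its group and at most $s+1$ indices. Taking all of them as scenarios gives $K\le Dm^{s+1}$. Also $\Psi^*=0$, attained by setting every $y_j$ to $a$ and all other coordinates to zero.

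Call $x$ *$t$-blind* if $|y_j|\le\theta/2$ for all $j\ge t$. At such a point the links with $j>t$ have zero value and gradient. Run the algorithm against a fictitious oracle that answers call $t$ using only the first $t$ links, and count the output as point number $Q+1$.

In this run the $t$-th point depends only on $I_1,\dots,I_{t-1}$. It has at most $4/\theta^2=64D^3$ coordinates of magnitude above $\theta/2$, so it fails to be $t$-blind with probability at most $64D^3/m$. With probability at least $1/2$, therefore, the $t$-th point is $t$-blind for every $t\le Q+1\le D$.

On that event the run coincides with the run against the exact oracle, and the output has $y_D\le\theta/2$. Thus $\sum_j(y_{j-1}-y_j-\theta)\ge a/2$. By the Cauchy–Schwarz inequality, the error is at least $Ls/(32D^3)$.

*The non-smooth term.* Let $m=\lceil2e(Q+s)/s\rceil\le29N/s$. The coordinates are $x_{j,i}$ with $j\le s$ and $i\le m$. For $I\in\{1,\dots,m\}^s$, define

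$$\ell_{j,i}(x)=x_{j,i}-\frac1m\sum_{i'}x_{j,i'},\qquad h_I(x)=M\max\{\ell_{j,i}(x):j\le s,\ i\ne I_j\}.$$

These are $K=m^s$ convex $M$-Lipschitz scenarios. Let $\Psi=h_I$ for a uniform random $I$. The point with $x_{j,I_j}=1/\sqrt s$ and zeros elsewhere shows that $\Psi^*\le-M/(m\sqrt s)$. If $h_I(x)<0$, then $I_j$ is the only index $i$ with $\ell_{j,i}(x)>0$, because $\sum_i\ell_{j,i}=0$. Thus any given output has a negative value for at most one $I$.

The oracle lists the pairs $(j,i)$ in decreasing order of $\ell_{j,i}(x)$, breaking ties lexicographically. It returns $M\nabla\ell_{j,i}$ for the first pair with $i\ne I_j$. A call can be simulated by asking "is $I_j=i$?" down the list until the answer is no, reusing answers already known.

A whole run receives at most $Q$ negative and $s$ positive answers, and its answer string determines the output. Padding the strings with negative answers to length $Q+s$, we see that the number of possible outputs is at most

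$$\sum_{i\le s}\binom{Q+s}i\le\Big(\frac{e(Q+s)}s\Big)^s\le2^{-s}m^s.$$

With probability at least $1/2$ the output has a nonnegative value. Its error is then at least $M/(m\sqrt s)\ge M\sqrt s/(29N)$.

*The noise term.* This is the classical two-point argument. On $[-1,1]$, choose uniformly between the scenarios $\pm\epsilon x$, where $\epsilon=\sigma/(4\sqrt Q)$, and add $\mathcal N(0,\sigma^2)$ noise to the gradient. The two laws of the answers have divergence $2Q\epsilon^2/\sigma^2=1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. The output therefore fails to have the correct sign with probability at least $3/8$, and its error is then at least $\epsilon$. ∎

### 4.4 Analysis for sums with sparse data

**Proof of Theorem 3:** Take $\omega=\|\cdot\|_2^2/2$, so that $\Omega=1$, and let $\chi=1/(9nN^4)$. Choose a $\chi$-net of $[-1,1]$ and a $\chi$-net of the unit sphere of each $d$-dimensional coordinate subspace. Every pair $(a,b)$ of a $d$-sparse unit vector and a number in $[-1,1]$ can then be rounded to one of at most $n^d(3/\chi)^{d+1}=e^H$ pairs $(\hat a,\hat b)$. Rounding changes $\langle a,x\rangle-b$ by at most $2\chi$ on $X$.

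a) Up to an additive constant, $\varphi_i(u)=M\int|u-b|\,d\mu_i(b)$ on $[-1,1]$. Here $\mu_i$ is the probability measure on $[-1,1]$ whose distribution function on $[-1,1)$ is $(1+\varphi_i'/M)/2$, with $\varphi_i'$ the right derivative. The average in (17) is thus, up to a constant, a mixture of functions $M|\langle a,x\rangle-b|$.

Take the functions $M|\langle\hat a,x\rangle-\hat b|$ as scenarios. Let $p$ be the rounded mixing law and $h_0$ the rounding error, including the constant. Then $h_0+h_p$ is $M$-Lipschitz.

The gradients of a term and of its rounding at $Y_x$ differ by at most $M\chi$, unless $|\langle a,Y_x\rangle-b|\le2\chi$. In that case they differ by at most $2M$. The density of $\langle a,U\rangle$ is at most $n/2$, because the ball contains the double cone over its central section. The exceptional event therefore has probability at most $2n\chi/\eta$. By Jensen's inequality and $\eta\ge N^{-3}$,

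$$\mathbb E\|\nabla h_0(Y_x)\|_2^2\le M^2(\chi^2+8n\chi/\eta)\le M^2/N.$$

So (9) holds with $M_0=M/\sqrt N$, and Corollary 1 gives the claim.

b) Take the functions $\varphi(\langle\hat a,x\rangle-\hat b)$ as smooth scenarios. Rounding changes the gradient of each term by at most $3L\chi$. The rounding error $h_0$ is therefore $3L\chi$-Lipschitz, and Corollary 1 applies with $M_0=3L\chi$. ∎

## 5 Concluding remarks

Knowing the possible constituents of a composite objective changes the optimal exponents of its smooth, non-smooth and stochastic terms from $(2,\frac12,\frac12)$ to $(3,1,\frac12)$. This holds with access to the oracle of the sum alone, and the number of possible constituents enters only through its logarithm.

These results concern oracle complexity. The algorithm keeps weights for all $K$ scenarios and solves the subproblem behind (13) exactly, so in Theorem 3 its arithmetic cost is exponential in $d$. The number of calls is bounded in expectation. By Markov's inequality, a hard limit of $4N$ calls gives an error of at most four times (15) with probability at least $1/2$. We have not proved large-deviation bounds, and the exact powers of $\ln N$ between (15) and (16) remain open.
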